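# A Short Proof of Rapid Mixing for the Swapping Algorithm on Two Bimodal Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Madras and Zheng bounded the spectral gap of the swapping algorithm, with equally spaced inverse temperatures, for an exponential valley on an interval and for the mean-field Ising model in zero field. We give a short, self-contained proof of a stronger bound, valid for all the parameter values that they allow. The proof writes the equilibrium distribution as a function of independent, identically distributed variables and then permutes those variables. It needs no decomposition theorem and no quoted eigenvalue estimate.

*Keywords:* swapping algorithm; parallel tempering; spectral gap; mean-field Ising model; coupling

## 1. INTRODUCTION

A Markov chain that makes local moves can take exponentially long to pass between the modes of its target distribution. The swapping algorithm of Geyer [6], also known as parallel tempering, is a widely used remedy. It runs one copy of the system at each of several temperatures and lets neighboring copies trade configurations. Madras and Zheng [12] proved that, with a suitable number of temperatures, it is rapidly mixing in the following two examples.

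**Example I (Exponential valley).** *Let $C>1$, let $M$ be a positive integer, and let $\mathcal A$ consist of the odd integers $x$ with $|x|\le 2M+1$. The target distribution is*
$$\pi(x)\propto C^{|x|}.$$
*Two states are neighbors if they differ by $2$.*

**Example II (Mean-field Ising model).** *Let $\beta^*>0$, let $M$ be an odd positive integer, and let $\mathcal A=\{-1,+1\}^M$. The target distribution is*
$$\pi(x)\propto \exp\Big(\frac{\beta^*}{2M}\big(x[1]+\cdots+x[M]\big)^2\Big).$$
*Two states are neighbors if they differ at exactly one site.*

The proof in [12] applies the decomposition theorem of Caracciolo, Pelissetto, and Sokal (see [11]) twice, and a third time for Example II. It then compares the resulting chains with others whose gaps are known, including a Metropolis chain for the binomial distribution, the exclusion process, and the Bernoulli–Laplace model. Bhatnagar and Randall [1] extended this approach to asymmetric examples. Woodard, Schmidler, and Huber [15] turned it into a general theorem, which Lee and Shen [9] refined. These arguments still rest on decomposition, and they require rapid mixing within each mode. For the Ising model, [15] takes that estimate from [12].

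Other methods have been developed for other purposes. Dong and Tong [4] treat replica exchange for Langevin diffusions. Rudzis [13] proves a general recursive bound, but its product form loses a constant factor at each temperature, and here the number of temperatures grows linearly with $M$.

Our argument starts from the observation that a configuration is easily replaced by a fresh one at infinite temperature. We would like to carry the fresh configuration to its destination by swaps. The obstacle is that the components have different distributions, so a long sequence of swaps distorts the equilibrium measure by an exponential factor. We therefore place at each position a *ladder*, meaning a vector of configurations, one for each temperature, all lying on one random path in $\mathcal A$. Position $i$ reads only the $i$th entry of its ladder. The ladders are independent and identically distributed, so permuting them causes no distortion. Moreover, exchanging two adjacent ladders amounts to one ordinary swap and two moves along a path. Thus the only mixing estimate needed at finite temperature is one-dimensional, even for the Ising model.

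The reduction to identically distributed ladders is, to our knowledge, new. Several ingredients are not.

- Refreshing the hottest component and moving it by swaps is the idea behind the paths used for projected chains in [1, 9, 15]. Our way of adding up the cost of such moves is familiar from random walks on groups [2].
- Lemma 3 is essentially Proposition 6.3 of Diaconis and Saloff-Coste [3]. Lemmas 1 and 4, and the use of holding probabilities in Step One, have counterparts in [12]. All are proved below.
- The random path in the hypercube is the device of Lubell [10].
- Estimating the cost of transport between nearby temperatures, instead of mixing at a fixed temperature, is the approach to annealing taken by Guo, Tao, and Chen [7] and by He et al. [8]. The latter treat the mean-field Ising model through symmetry and the unimodality of the absolute magnetization, and our inequality (10) is close in spirit to their estimate. Their theorem concerns a single time-inhomogeneous chain rather than the swapping chain.

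Section 2 defines the chain and states the result, and Section 3 contains two lemmas. Section 4 reduces the theorem to two estimates, which are proved in Sections 5 and 6.

## 2. SPECTRAL GAPS AND THE MAIN RESULT

For a finite Markov chain $P$ that is reversible with respect to $\mu$, write
$$\mathcal E_P(f)=\frac12\sum_{x,y}\mu(x)P(x,y)\big(f(x)-f(y)\big)^2,\qquad \mathrm{Gap}(P)=\inf_{\mathrm{Var}_\mu(f)>0}\frac{\mathcal E_P(f)}{\mathrm{Var}_\mu(f)}.$$
For a real random variable $Y$, write $\|Y\|=(EY^2)^{1/2}$. We specify transition matrices by their nonzero off-diagonal entries.

Fix an integer $N\ge1$. For $0\le i\le N$, let $h_i$ be the probability distribution on $\mathcal A$ proportional to $\pi^{i/N}$, so that $h_0$ is uniform and $h_N=\pi$. Put $d=2$ in Example I and $d=M$ in Example II. The Metropolis chain $T_i$ moves from $x$ to each neighbor $y$ with probability $d^{-1}\min\{1,h_i(y)/h_i(x)\}$. Its Dirichlet form is
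$$\mathcal E_i(u)=\frac1d\sum_{\{x,y\}}\min\{h_i(x),h_i(y)\}\big(u(x)-u(y)\big)^2,\tag{1}$$
where the sum is over unordered pairs of neighbors.

On $\Omega=\mathcal A^{N+1}$, let $\psi(\vec x)=h_0(x_0)\cdots h_N(x_N)$. For $0\le i<N$, let $\tau_i$ exchange components $i$ and $i+1$. The updating chain $\tilde P$ and the pure swapping chain $Q$ are given, for $\vec y\ne\vec x$, by
$$\begin{aligned}
\tilde P(\vec x,\vec y)&=\frac{T_i(x_i,y_i)}{2(N+1)}&&\text{if $\vec x$ and $\vec y$ differ only in component $i$},\\
Q(\vec x,\vec y)&=\frac1{2N}\min\Big\{1,\frac{\psi(\vec y)}{\psi(\vec x)}\Big\}&&\text{if }\vec y=\tau_i\vec x.
\end{aligned}$$
Both are reversible with respect to $\psi$, and all their diagonal entries are at least $1/2$. As in [12], the swapping chain is $Q\tilde PQ$.

Define the constants
$$(\Theta,W)=\begin{cases}(C^{-2},\,M^2)&\text{in Example I},\\ (e^{-\beta^*/2},\,M^3)&\text{in Example II},\end{cases}\qquad\qquad \theta=\Theta^{M/N}.$$

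**Lemma 1.** *For $0\le i<N$, we have $h_{i+1}\le h_i/\theta$.*

*Proof.* In both examples $\max\pi/\min\pi\le\Theta^{-M}$. The ratio $h_{i+1}/h_i$ is proportional to $\pi^{1/N}$, so its maximum is at most $1/\theta$ times its minimum. The minimum is at most $1$, since both measures have total mass $1$. ∎

**Theorem 2.** *In Examples I and II, for every $N\ge1$,*
$$\mathrm{Gap}(Q\tilde PQ)\ \ge\ \frac{\Theta^{M/N}}{204\,W\,(N+1)^4}.\tag{2}$$

Since $\Theta<1$, this implies the main theorem of [12], whose lower bounds are
$$\frac{\Theta^{2M/N}}{384M^2(N+1)^6}\quad\text{in Example I},\qquad \frac{\Theta^{2M/N+8}}{768M^3(N+1)^6}\quad\text{in Example II}.$$
If $\Theta$ is fixed and $M/N$ tends to a positive constant, then (2) has order $M^{-6}$ and $M^{-7}$ respectively, in place of $M^{-8}$ and $M^{-9}$. The factor $(N+1)^{-4}$ also occurs in the general bound of [15].

## 3. TWO LEMMAS ON UNIMODAL DISTRIBUTIONS

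A distribution $b$ on $\{0,\dots,n\}$ is *unimodal* if it is nondecreasing up to some point $r_0$ and nonincreasing from $r_0$ on.

**Lemma 3.** *Let $R$ and $R'$ be independent, each with the unimodal distribution $b$ on $\{0,\dots,n\}$. For every real function $v$,*
$$\|v(R)-v(R')\|^2\le 2n^2\sum_{r=1}^n\min\{b(r-1),b(r)\}\big(v(r)-v(r-1)\big)^2.$$

*Proof.* The difference $v(R)-v(R')$ is a sum of at most $n$ increments. By the Cauchy–Schwarz inequality, the left side is at most
$$n\sum_{r=1}^n 2\Pr(R<r)\Pr(R\ge r)\big(v(r)-v(r-1)\big)^2.$$
If $r\le r_0$, then $\Pr(R<r)\le n\,b(r-1)\le n\,b(r)$. If $r>r_0$, then $\Pr(R\ge r)\le n\,b(r)\le n\,b(r-1)$. In each case, bound the other probability by $1$. ∎

In Example I, let $\sigma(x)=x$ and $L=M$. In Example II, let $\sigma(x)=\sum_j x[j]$ and $L=(M-1)/2$. Then $\mathcal A$ is the disjoint union of the shells
$$\mathcal A_r=\{x:|\sigma(x)|=2r+1\},\qquad 0\le r\le L,$$
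and each $h_i$ is constant on each shell. Put $b_i(r)=h_i(\mathcal A_r)$.

**Lemma 4.** *Each $b_i$ is unimodal.*

*Proof.* In Example I, $b_i$ is nondecreasing. In Example II, put $m=(M+1)/2$ and $\beta=i\beta^*/N$. Then $b_i(r)$ is proportional to $\binom{M}{m+r}e^{\beta(2r+1)^2/2M}$. Hence $b_i(r)/b_i(r-1)=e^{\varphi(r)}$, where
$$\varphi(t)=\frac{4\beta t}{M}-\log\frac{m+t}{m-t},\qquad 0\le t<m.$$
The derivative $4\beta/M-2m/(m^2-t^2)$ is decreasing, so $\varphi$ is concave. Since $\varphi(0)=0$, once $\varphi$ is negative it stays negative. ∎

## 4. STRATEGY OF THE PROOF

Fix $f:\Omega\to\mathbb R$. We bound its Dirichlet form from below and its variance from above.

**Step One.** Regard $f$ as a function of $x_i$ alone, apply $\mathcal E_i$, and average over the other components with respect to $\prod_{j\ne i}h_j$. Call the result $e_i$. Also put
$$s_i=\sum_{\vec x}\min\{\psi(\vec x),\psi(\tau_i\vec x)\}\big(f(\vec x)-f(\tau_i\vec x)\big)^2,\qquad D=\sum_{i=0}^Ne_i+\sum_{i=0}^{N-1}s_i.$$
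From the definitions, $\mathcal E_{\tilde P}(f)=\sum_i e_i/(2(N+1))$ and $\mathcal E_Q(f)=\sum_i s_i/(4N)$.

For $\vec x\ne\vec y$, keep only those terms of $(Q\tilde PQ)(\vec x,\vec y)$ in which one factor moves and the other two hold. This gives $(Q\tilde PQ)(\vec x,\vec y)\ge\frac14\tilde P(\vec x,\vec y)+\frac12Q(\vec x,\vec y)$, and therefore
$$\mathcal E_{Q\tilde PQ}(f)\ge\frac{D}{8(N+1)}.\tag{3}$$

**Step Two.** We couple the distributions $h_0,\dots,h_N$. First define a random path $\gamma(0),\dots,\gamma(L)$, using a uniform random sign $\varepsilon$. In Example I, let $\gamma(r)=\varepsilon(2r+1)$. In Example II, independently put the sites in uniformly random order, and let $\gamma(r)$ have spin $\varepsilon$ at the first $L+1+r$ sites and spin $-\varepsilon$ at the rest. In both cases consecutive points of $\gamma$ are neighbors, and $\gamma(r)$ is uniform on $\mathcal A_r$.

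Let $R_0,\dots,R_N$ be independent of each other and of $\gamma$, with $R_i$ distributed as $b_i$. A *ladder* is a random vector distributed as
$$U=(U(0),\dots,U(N)),\qquad U(i)=\gamma(R_i).\tag{4}$$
Since $h_i$ is constant on shells, $U(i)$ has distribution $h_i$. So if $U_0,U_1,U_2,\dots$ are independent ladders, then $(U_0(0),U_1(1),\dots,U_N(N))$ has distribution $\psi$. Define
$$F(U_0,\dots,U_N)=f\big(U_0(0),U_1(1),\dots,U_N(N)\big).$$

**Step Three.** We measure the effect on $F$ of replacing the first ladder, and of exchanging two adjacent ladders:
$$\begin{aligned}
\delta_*&=\|F(U_0,U_1,\dots,U_N)-F(U_{N+1},U_1,\dots,U_N)\|,\\
\delta_i&=\|F(U_0,\dots,U_N)-F(\tau_i(U_0,\dots,U_N))\|\qquad(0\le i<N).
\end{aligned}$$
The ladders are independent and identically distributed, so these norms are the same for any ordered list of distinct ladders to which the operations are applied. Put $\Delta=\delta_*+\delta_0+\cdots+\delta_{N-1}$.

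Starting from $(U_k,\dots,U_{k+N})$, replace $U_k$ by $U_{k+N+1}$ and then apply $\tau_0,\tau_1,\dots,\tau_{N-1}$ in turn. The result is $(U_{k+1},\dots,U_{k+N+1})$, and by the triangle inequality $F$ has changed by at most $\Delta$ in norm. After $N+1$ such rounds we reach a list that is independent of the original one. Hence
$$2\,\mathrm{Var}_\psi(f)=\|F(U_0,\dots,U_N)-F(U_{N+1},\dots,U_{2N+1})\|^2\le(N+1)^2\Delta^2.\tag{5}$$

**Step Four.** Propositions 5 and 6 below state that
$$\delta_*\le6\sqrt{We_0},\qquad \delta_i\le\frac{4\sqrt{We_i}+\sqrt{s_i}}{\sqrt\theta}.\tag{6}$$
Since $\theta\le1\le W$, the Cauchy–Schwarz inequality gives
$$\Delta^2\le\frac W\theta\Big(10\sqrt{e_0}+4\sum_{i=1}^{N-1}\sqrt{e_i}+\sum_{i=0}^{N-1}\sqrt{s_i}\Big)^2\le\frac W\theta(17N+84)D\le\frac{51(N+1)W}{\theta}D.\tag{7}$$
Combining (3), (5), and (7), we get
$$\mathrm{Var}_\psi(f)\le\frac{204\,W(N+1)^4}{\theta}\,\mathcal E_{Q\tilde PQ}(f).\tag{8}$$
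Thus Theorem 2 follows once (6) is proved.

**Remarks.** Neither of these is needed for Theorem 2.

1. One standard inequality saves a further power of $N+1$. The Efron–Stein inequality [5, 14] says that a square-integrable function $F$ of independent variables satisfies $2\,\mathrm{Var}(F)\le\sum_k\|F-F^{(k)}\|^2$, where $F^{(k)}$ is obtained by replacing the $k$th variable with an independent copy. To replace $U_k$, move it to position $0$, replace it there, and move the new ladder back. This shows that $\|F-F^{(k)}\|\le2\Delta$. The right side of (5) may therefore be replaced by $4(N+1)\Delta^2$, which gives
$$\mathrm{Gap}(Q\tilde PQ)\ge\frac{\Theta^{M/N}}{816\,W(N+1)^3}.$$

2. The same bounds hold in Example II for even $M$. Take $L=M/2$ and $\mathcal A_r=\{x:|\sigma(x)|=2r\}$, and give $\gamma(r)$ spin $\varepsilon$ at the first $L+r$ sites. Then $b_i(r)/b_i(r-1)=e^{\varphi(r-1/2)}$ for $r\ge2$, while $b_i(1)/b_i(0)\ge2M/(M+2)\ge1$. So Lemma 4 still holds, and the rest of the proof is unchanged.

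## 5. AN UPPER BOUND FOR $\delta_*$

**Proposition 5.** *We have $\delta_*^2\le36\,We_0$.*

*Proof.* After conditioning on $U_1,\dots,U_N$, it suffices to show that
$$\|u(X)-u(X')\|^2\le36\,W\,\mathcal E_0(u)\tag{9}$$
for every $u:\mathcal A\to\mathbb R$, where $X$ and $X'$ are independent and uniform on $\mathcal A$.

In Example I, $\mathcal A$ is a path with $2M+1$ edges. Lemma 3 and (1) bound the left side of (9) by $4(2M+1)^2\mathcal E_0(u)\le36M^2\mathcal E_0(u)$.

In Example II, replace the spins of $X$ by those of $X'$ one at a time. The $j$th step starts from a uniform state and, independently of that state, flips spin $j$ with probability $1/2$. So the squared norms of the $M$ increments of $u$ add up to
$$2^{-M}\sum_{\{x,y\}}\big(u(x)-u(y)\big)^2=M\mathcal E_0(u).$$
By the Cauchy–Schwarz inequality, the left side of (9) is at most $M^2\mathcal E_0(u)$. ∎

## 6. AN UPPER BOUND FOR $\delta_i$

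**Proposition 6.** *For $0\le i<N$, we have $\delta_i\le(4\sqrt{We_i}+\sqrt{s_i})/\sqrt\theta$.*

*Proof.* We first show that, for a ladder $U$ and every $u:\mathcal A\to\mathbb R$,
$$\|u(U(i))-u(U(i+1))\|^2\le\frac{4W}{\theta}\,\mathcal E_i(u).\tag{10}$$
Lemma 1 gives $b_{i+1}\le b_i/\theta$. At the cost of a factor $1/\theta$, we may therefore replace $R_{i+1}$ in (4) by an independent copy of $R_i$. Condition on $\gamma$ and apply Lemmas 3 and 4 with $v=u\circ\gamma$. This bounds the left side of (10) by
$$\frac{2L^2}{\theta}\sum_{r=1}^L\min\{b_i(r-1),b_i(r)\}\;\|u(\gamma(r))-u(\gamma(r-1))\|^2.$$
For neighbors $x\in\mathcal A_{r-1}$ and $y\in\mathcal A_r$, the probability that $\gamma$ visits both is at most $\min\{1/|\mathcal A_{r-1}|,\,1/|\mathcal A_r|\}$. Hence the coefficient of $(u(x)-u(y))^2$ in the sum is at most
$$\min\Big\{\frac{b_i(r-1)}{|\mathcal A_{r-1}|},\frac{b_i(r)}{|\mathcal A_r|}\Big\}=\min\{h_i(x),h_i(y)\}.$$
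By (1), the sum is at most $d\,\mathcal E_i(u)$. Since $2L^2d\le4W$ in both examples, (10) follows.

Now write $U=U_i$ and $V=U_{i+1}$. Exchanging these ladders affects only components $i$ and $i+1$ of the argument of $f$. We make the change in three moves:
$$\big(U(i),V(i+1)\big)\ \to\ \big(U(i+1),V(i+1)\big)\ \to\ \big(V(i+1),U(i+1)\big)\ \to\ \big(V(i),U(i+1)\big).$$

The first move changes component $i$ from $U(i)$ to $U(i+1)$. The other components are independent of $U$ and have joint distribution $\prod_{j\ne i}h_j$. Conditioning on them and applying (10), we see that the change in $f$ has norm at most $2\sqrt{We_i/\theta}$. The third move is the first one reversed, with $U$ and $V$ interchanged, so it obeys the same bound.

The second move applies $\tau_i$ to a random state whose distribution $\mu$ is obtained from $\psi$ by replacing the factor $h_i$ with $h_{i+1}$. Lemma 1 gives $\mu\le\psi/\theta$. Also $\mu$ is invariant under $\tau_i$, because its factors in positions $i$ and $i+1$ agree. Therefore
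$$\mu(\vec x)\le\theta^{-1}\min\{\psi(\vec x),\psi(\tau_i\vec x)\},$$
and the change in $f$ has norm at most $\sqrt{s_i/\theta}$.

Adding the three bounds proves the proposition, and completes the proof of Theorem 2. ∎
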